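# Imputing a Censored Covariate Beyond the End of Follow-Up: Root-$n$ Inference from a Rough Marker and Four Randomly Timed Visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of Huntington disease align subjects by time to diagnosis, but most subjects are diagnosed after follow-up ends. Imputing those times usually requires a parametric guess about the unobserved tail of their distribution. We show that a longitudinal marker can replace the guess. Suppose the marker equals an unknown common function of time to diagnosis, plus a random intercept and independent errors, and is measured at four randomized times. Suppose also that diagnosis time has a density bounded away from zero and infinity on a bounded interval, which may be far longer than the study. For almost every curve drawn from an integrated Brownian motion, every smooth function of diagnosis time has an exactly unbiased imputation. We estimate that imputation by linear equations, without an imputation model, independent censoring, or normality. Under moment conditions, averages of the imputed values converge at rates arbitrarily close to $n^{-1/2}$. With further smoothness, a corrected average is root-$n$ consistent and asymptotically normal. This covers the mean time to diagnosis of the censored subjects. Roughness and random timing both matter. With normal errors and either a fixed visit schedule or an infinitely differentiable curve, no polynomial rate holds uniformly over smooth targets and densities, even if the curve is known.

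*Keywords:* Censored data, deconvolution, Huntington disease, insufficient follow-up, measurement error

## 1 Introduction

### 1.1 Statistical hurdles when follow-up is short

Huntington disease develops over decades, while a study follows each subject for a few years. Planning a trial requires knowing how far subjects are from diagnosis and how quickly outcomes change at that stage. In the PREDICT-HD data analyzed by Grosser, Lotspeich and Garcia (2023), time of diagnosis is censored for 78% of subjects.

Grosser et al. proposed ACE imputation, which remains consistent when the imputation model is wrong. Their outcome is linear in time to diagnosis, so imputation error merely shifts a subject's intercept. Their estimating equation removes that shift, and the imputed value cancels with it. The method therefore says nothing about when censored subjects will be diagnosed. It does not cover curved trajectories, and with a random intercept it cannot estimate the effects of baseline covariates. They call the last difficulty the column space issue and leave it open.

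All three gaps lead to the same question. Can we impute a diagnosis time that lies beyond everyone's follow-up when neither its distribution nor the trajectory has a parametric form?

### 1.2 Statistical modeling beyond the observed diagnoses

Lotspeich and Garcia (2023) show that truncating the survival curve can badly bias conditional mean imputation, and they attach a parametric tail to reduce the bias. Lee et al. (2024), Zhang et al. (2025) and Han et al. (2026) construct robust estimators for a censored covariate under different censoring mechanisms. Their outcome models are parametric.

Another literature joins short trajectories into a long one, or estimates each subject's time shift from markers (Donohue et al., 2014; Budgeon et al., 2017; Lespinasse et al., 2023; Mohammadi and Simpson, 2026). A few noisy visits cannot determine an individual shift. Recovering the distribution of the shifts is then a deconvolution problem, for which normal errors typically give logarithmic rates (Fan, 1991). We know of no earlier root-$n$ result for this distribution beyond follow-up when both it and the trajectory are nonparametric.

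We borrow several ideas. Unbiased estimation of a function of a latent covariate appears in Stefanski (1989). Using one proxy as an instrument for another underlies Hu and Schennach (2008) and Miao et al. (2018). Our penalization and bias correction follow the approach of Bennett et al. (2023); see also Severini and Tripathi (2012). That literature assumes that certain integral equations have solutions. Results on generic completeness (Chen et al., 2014; Andrews, 2017) give injectivity, which does not imply solvability. Our main step is to prove solvability, using matched filters (Turin, 1960). Our estimating equations resemble those for Koopman eigenfunctions of a dynamical system (Williams et al., 2015).

### 1.3 Overview

Section 2 presents the method, which we call *clock imputation*. Section 3 shows that, with four randomly timed visits and conditions (C1)–(C2), unbiased imputations exist and can be estimated for almost every integrated Brownian curve. It then gives root-$n$ inference under added smoothness, and lower bounds for fixed schedules and smooth curves. Section 4 returns to the three gaps above, and Section 5 discusses limitations. All proofs are in the appendices.

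## 2 Methods

### 2.1 Notation and longitudinal model

We observe $n$ independent and identically distributed subjects and omit the subject index. Let $X$ be time of diagnosis and $C$ the censoring time. We record $W=\min(X,C)$, $\Delta=I(X\le C)$, baseline covariates $Z$, and a marker at visit times $S_1,\dots,S_4\in(0,\tau)$:
$$
Y_j=g(S_j-X)+b+\epsilon_j,\qquad j=1,\dots,4. \tag{1}
$$
The curve $g$ is continuous and unknown. The random intercept $b$ absorbs any additive effects of $Z$. Let $\mathcal F$ be the $\sigma$-field of all subject-level variables, including $(X,C,b,Z)$. We use two conditions.

- **(C1)** Given $\mathcal F$, the data from different visits are independent. Each $S_j$ is independent of $\mathcal F$ and has a known density $\pi_j$, bounded away from zero on an open interval $I_j$. These four intervals are disjoint. Also, $E(\epsilon_j\mid S_j,\mathcal F)=0$, $E(\epsilon_j^2\mid S_j,\mathcal F)$ is bounded, and $E(b^8)<\infty$.
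- **(C2)** $C\ge\tau$, and $X$ takes values in $[0,L]$ for some $L>\tau$. Its density $f$ is bounded away from zero and infinity on $[0,L]$.

The windows $I_j$ may be arbitrarily short, and the timing condition can be met by randomizing appointments within them. The variables $X$, $C$, $b$ and $Z$ may be arbitrarily dependent. In particular, $C=\tau$ is allowed, in which case no diagnosis after $\tau$ is ever seen.

Our targets are
$$
\theta(\phi,V)=E\{\phi(X)V\}.
$$
Here $\phi$ is real and infinitely differentiable. The real variable $V$ is any observed quantity that does not use visits 1 and 2 and satisfies $E\{(1+b^4)V^2\}<\infty$. Using any known upper bound on $L$, we extend $\phi$ smoothly and periodically and write $\phi(x)=\sum_{\lambda\in\Lambda}c_\lambda e^{\mathrm i\lambda x}$. Here $\Lambda$ is a fixed lattice of frequencies. We write $\mathbb P_n$ for the sample mean.

### 2.2 Imputing censored times of diagnosis

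Consider complex kernels $k\in C_c^\infty(I_1\times I_2)$ with $\int k(s,t)\,ds=\int k(s,t)\,dt=0$. Let $\mathcal K^m$ be their closure in the $L^2$ Sobolev norm $\|\cdot\|_m$ of order $m$. Define $\mathcal K_*^m$ likewise on $I_3\times I_4$. For $m\ge2$ these kernels are continuous, and we set
$$
Q(k)=\frac{k(S_1,S_2)Y_1Y_2}{\pi_1(S_1)\pi_2(S_2)},\qquad
Q_*(v)=\frac{v(S_3,S_4)Y_3Y_4}{\pi_3(S_3)\pi_4(S_4)}.
$$
The zero integrals remove $b$. Under (C1),
$$
E\{Q(k)\mid\mathcal F\}=Tk(X),\qquad Tk(x)=\iint k(s,t)g(s-x)g(t-x)\,ds\,dt, \tag{2}
$$
and $E\{Q_*(v)\mid\mathcal F\}=Tv(X)$. If $Tk=\phi$, then $Q(k)$ is an unbiased imputation of $\phi(X)$. Unlike a Berkson error, its error has mean zero given the true $X$.

We call $g$ **imputable** if, for each $m\ge3$, there are an integer $\nu(m)$ and a constant $K_m$ with the following property. Every $\psi\in C^{\nu(m)}[0,L]$ can be written on $[0,L]$ as $\psi=Tk=Tv$, where $k\in\mathcal K^m$, $v\in\mathcal K_*^m$, and
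$$
\|k\|_m+\|v\|_m\le K_m\|\psi\|_{C^{\nu(m)}}.
$$
We write $\nu_0=\nu(3)$.

### 2.3 Why no imputation model is needed

We must find $k$ without knowing $g$. A correct imputation of time to diagnosis advances by one year for each year that passes, and it agrees on average with the observed diagnoses. Both requirements can be expressed through observed data.

Let $D_\lambda=\partial_s+\partial_t-\mathrm i\lambda$, which maps $\mathcal K^m$ into $\mathcal K^{m-1}$. A change of variables in (2) gives
$$
(Tk)'-\mathrm i\lambda Tk=TD_\lambda k,\qquad \|Tk\|_{C^m[0,L]}\le K\|k\|_m, \tag{3}
$$
where $K$ denotes a constant that may change between uses. Fix a nonzero $a\in C_c^\infty(0,\tau)$ with $a\ge0$. Since $C\ge\tau$, we observe $X$ whenever $a(X)\ne0$. The *clock equations* for imputing $e^{\mathrm i\lambda X}$ are
$$
E\{Q(D_\lambda k)Q_*(v)\}=0\ \text{ for all }v\in\mathcal K_*^3,\qquad
E[a(X)\{e^{-\mathrm i\lambda X}Q(k)-1\}]=0. \tag{4}
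$$
The first equation sets the speed of the clock, with visits 3 and 4 as instruments. The second sets its origin.

For $w=(v,\gamma)$ with $\gamma\in\mathbb C$, put $\|w\|_m^2=\|v\|_m^2+|\gamma|^2$ and
$$
A_\lambda(k,w)=Q(D_\lambda k)Q_*(v)+\gamma a(X)e^{-\mathrm i\lambda X}Q(k).
$$
Equations (4) say that $EA_\lambda(k,w)=\gamma Ea(X)$ for all $w$. With $\kappa_n=(\log n)/n$, define
$$
\hat k_\lambda=\arg\min_{k\in\mathcal K^m}\Big[\sup_{\|w\|_3\le1}\big|\mathbb P_n\{A_\lambda(k,w)-\gamma a(X)\}\big|^2+\kappa_n\|k\|_m^2\Big].
$$
This is a ridge regression, so $\hat k_\lambda$ solves linear equations. The clock imputation of $\phi(X)$ is $Q(\hat k_\phi)$, where $\hat k_\phi=\operatorname{Re}\sum_\lambda c_\lambda\hat k_\lambda$.

### 2.4 Correcting for errors in imputation

The penalty introduces a small bias. To remove it, we solve the transposed problem
$$
\hat w_\lambda=\arg\min_{w\in\mathcal K_*^m\times\mathbb C}\Big[\sup_{\|k\|_3\le1}\big|\mathbb P_n\{A_\lambda(k,w)-Q(k)V\}\big|^2+\kappa_n\|w\|_m^2\Big].
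$$
Let $\Psi_\lambda(k,w)=Q(k)V-A_\lambda(k,w)+\gamma a(X)$. The corrected estimator is
$$
\hat\theta=\mathbb P_n\hat\Psi,\qquad \hat\Psi=\operatorname{Re}\sum_\lambda c_\lambda\Psi_\lambda(\hat k_\lambda,\hat w_\lambda).
$$
Comparing each objective with its value at zero bounds $\hat k_\lambda$ and $\hat w_\lambda$ uniformly in $\lambda$. These series therefore converge in every sample.

## 3 Properties of the Estimator

### 3.1 Identifiability

Our first result shows that imputability is typical of rough curves.

**Theorem 1.** *Let $r\ge0$ be an integer, $\sigma>0$, and $g$ a random function in $C^r(\mathbb R)$. Suppose that on every compact interval the law of the increments of $g^{(r)}$ is absolutely continuous with respect to that of $\sigma$ times Brownian motion. Then, for any $L<\infty$ and any disjoint windows $I_1,\dots,I_4$, the curve $g$ is almost surely imputable, with $\nu(m)=4r+2m+7$.*

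We prove Theorem 1 in Appendix A. By the Cameron–Martin theorem, it covers any fixed $C^{r+1}$ curve plus an arbitrarily small nonzero multiple of an $r$-fold integrated Brownian motion. For $r=1$, that process is the prior behind cubic smoothing splines (Wahba, 1978). From now on $g$ is fixed, and we assume the following.

- **(C3)** The curve $g$ is imputable, and the order used in Section 2 satisfies $m\ge2\nu_0+3$.

For the curves in Theorem 1, any $m\ge8r+29$ works. The analyst thus needs only an upper bound on $r$.

**Proposition 1.** *Under (C1)–(C3), equations (4) have a solution in $\mathcal K^m$. A kernel $k\in\mathcal K^m$ solves them if and only if $Tk(x)=e^{\mathrm i\lambda x}$ on $[0,L]$. Hence every $\theta(\phi,V)$, and in particular the distribution of $X$, is identified among models satisfying these conditions.*

The proof is in Appendix B.

### 3.2 Consistency

The next result requires no smoothness of $f$. Let
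$$
\alpha_m=\frac{m-1}{2(m+\nu_0)}.
$$
Under (C3), $\alpha_m\ge1/3$, and $\alpha_m\to1/2$ as $m\to\infty$.

**Theorem 2.** *Under (C1)–(C3), there are constants $\nu$ and $K$ such that, with probability at least $1-K/\log n$ and simultaneously for all $\phi$,*
$$
\sup_{0\le x\le L}|T\hat k_\phi(x)-\phi(x)|+\big|\mathbb P_n\{Q(\hat k_\phi)V\}-\theta(\phi,V)\big|\le K\|\phi\|_{C^\nu}\Big(\frac{\log n}{n}\Big)^{\alpha_m}.
$$
*For fixed $g$, $L$, visit design and tuning, the constants depend only on the bounds for $f$ and for the moments of $b$, $\epsilon_j$ and $V$.*

**Corollary 1.** *Under (C1)–(C3), the distribution function of $X$ can be estimated with uniform error $O_p(n^{-c})$ for some $c>0$. If $g$ is Hölder continuous, then $g(t)-g(t')$ can also be estimated at a polynomial rate, for any fixed $t,t'\in\{s-x:s\in I_3,\ 0\le x\le L\}$.*

Both results are proved in Appendix B.

### 3.3 Asymptotic normality

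**Theorem 3.** *Consider the additional condition:*

- **(C4)** *The functions $f$ and $\eta(x)=E(V\mid X=x)$ are infinitely differentiable on $[0,L]$.*

*Under (C1)–(C4), there is a square-integrable function $\Psi$ of one subject's data, with mean $\theta(\phi,V)$, such that $\hat\theta=\mathbb P_n\Psi+o_p(n^{-1/2})$. Consequently,*
$$
n^{1/2}\{\hat\theta-\theta(\phi,V)\}\to\operatorname{Normal}\{0,\operatorname{Var}(\Psi)\}
$$
*in distribution. The sample variance of $\hat\Psi$ is consistent for $\operatorname{Var}(\Psi)$.*

The proof is in Appendix C. This is the rate we would have if $X$ were never censored, and it holds for any fixed ratio $L/\tau$.

### 3.4 The roles of roughness and random timing

For the lower bounds we consider an easier problem. The curve $g$ is known, $b=0$, $C=\tau$, there are no covariates, and the errors are independent standard normal. There may be any fixed number $M$ of visits, at times independent of $X$ and the errors.

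Fix an integer $\nu\ge1$. Let $\mathcal D_\nu$ contain the infinitely differentiable densities on $[0,L]$ with $\|f-1/L\|_{C^\nu}\le1/(2L)$. Call $e_n$ a *lower bound* if, for all large $n$, there is a smooth $\phi$ with $\|\phi\|_{C^\nu}\le1$ such that every estimator $\tilde\theta$ satisfies
$$
\sup_{f\in\mathcal D_\nu}P_f\{|\tilde\theta-\theta(\phi,1)|\ge e_n\}\ge1/4.
$$

**Theorem 4.** *In this setting:*

*(A) If all subjects have the same fixed visit times, then for every continuous $g$ there is $c>0$ such that $c(\log n)^{-M(2\nu+1)}$ is a lower bound.*

*(B) If $g$ is infinitely differentiable, then for every distribution of visit times and every $\varepsilon>0$, $n^{-\varepsilon}$ is a lower bound.*

We prove Theorem 4 in Appendix D. For large $\nu$, Theorem 2 holds uniformly over the same targets and densities. For a curve from Theorem 1, arbitrarily small randomization of the visit dates therefore changes the attainable rate from at best logarithmic to nearly parametric.

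## 4 Modeling the progression of Huntington disease

We now return to the gaps in Section 1.1. Assume (C1)–(C4) for each $V$ below, and finite variances for the ordinary sample means used. Each quantity is a smooth function of such means and of targets covered by Theorem 3. By the delta method, each has a root-$n$ consistent, asymptotically normal estimator. Only one marker has to be imputable.

### 4.1 Imputing the mean time of clinical diagnosis

Take $\phi(x)=x$ and $V=1$. If $P(\Delta=0)>0$, then
$$
E(X\mid\Delta=0)=\frac{\theta(\phi,1)-E(\Delta W)}{P(\Delta=0)}.
$$
This is the average that conditional mean imputation aims to reproduce. No tail model enters it.

### 4.2 Ranking measures of impairment

Let another outcome follow (1), with curve $g^\circ$ and its own intercept and errors. Choose a probability density $\omega\in C_c^\infty(I_3)$, and set $V=-\omega'(S_3)Y_3^\circ/\pi_3(S_3)$. Then
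$$
\eta(x)=-\int\omega'(s)g^\circ(s-x)\,ds
$$
is the slope of that outcome averaged over the visit window. It is infinitely differentiable for every continuous $g^\circ$.

Let $\phi\ge0$ be concentrated around a chosen time in $[0,L]$. The ratio $\theta(\phi,V)/\theta(\phi,1)$ is the mean rate of change among subjects at about that distance from diagnosis. Outcomes can thus be compared at a disease stage from which no subject was followed to diagnosis.

### 4.3 Estimating the effects of baseline covariates

Suppose an outcome follows the model that Grosser et al. fit to PREDICT-HD,
$$
Y_j^\circ=\alpha(S_j-X)+\beta^TZ+b^\circ+\epsilon_j^\circ.
$$
Here $Z$ includes a constant, $E(ZZ^T)$ is nonsingular, $E(Zb^\circ)=0$, and the errors satisfy (C1). Within-subject regression estimates $\alpha$, and
$$
\beta=\{E(ZZ^T)\}^{-1}\big[E\{Z(Y_3^\circ-\alpha S_3)\}+\alpha E(XZ)\big].
$$
Theorem 3 supplies $E(XZ)$. An imputable marker therefore removes the column space issue. It does so even when $b^\circ$ is correlated with $X$, which can bias a complete case analysis.

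## 5 Discussion

Under (C1)–(C4), four visits give root-$n$ inference about diagnoses that occur long after the study ends. The imputability required by (C3) holds for almost every integrated Brownian curve. Smoothness of the marker's curve, usually helpful in nonparametric estimation, is an obstacle here.

The results have limits. They use fine features of a curve shared by all subjects, so they do not cover subject-specific speeds of progression or serially correlated errors. Visit times must be unrelated to health. If some subjects leave before $\tau$, the conditions and conclusions concern those who remain. Individual imputations are noisy and are intended for use in averages.

The guarantees are pointwise in $g$, and the variance may be very large when the curve is nearly smooth or the windows are narrow. We have not proved that the estimator is efficient or that four visits are necessary. We report no simulations or data analysis, so performance at realistic sample sizes remains to be studied.

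# Appendices

## A Proof of Theorem 1

We treat $I_1\times I_2$; the other pair is handled identically. The construction uses only the increments of $g^{(r)}$ on $[-L-4,\tau+4]$. By absolute continuity and scaling, we may assume these are the increments of a standard Brownian motion $B$. We first impute each Fourier mode approximately, then remove the errors with a Neumann series.

### A.1 Constructing approximate imputations

Choose a real $\omega\in C_c^\infty(-1/2,1/2)$ with $\int\omega^2=1$, and put $\omega_h=h^{-1/2}\omega(\cdot/h)$. Define
$$
\xi(u)=(-1)^{r+1}\int\omega_h^{(r+1)}(t-u)g(t)\,dt=\int\omega_h(t-u)\,dB(t).
$$
This is a centered Gaussian process with covariance $\rho\{(u-u')/h\}$. The function $\rho$ is continuous and even, vanishes outside $[-1,1]$, and satisfies $|\rho|\le\rho(0)=1$.

For $j=1,2$, choose a real $\chi_j\in C_c^\infty(I_j)$ with integral one. Choose $\chi_0\in C_c^\infty(-3,L+3)$ equal to one on $[-2,L+2]$. Take $h<1$ smaller than the distance from the support of each $\chi_j$ to the complement of $I_j$, and suppose $|\lambda|h\le1$. Define
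$$
F_{j,y}(s)=(-1)^{r+1}\int\chi_j(u)\xi(u-y)\omega_h^{(r+1)}(s-u)\,du.
$$
Then $F_{j,y}\in C_c^\infty(I_j)$ has integral zero, and
$$
\int F_{j,y}(s)g(s-x)\,ds=\int\chi_j(u)\xi(u-y)\xi(u-x)\,du. \tag{5}
$$
Let $\mu_\lambda=h\int\cos(\lambda hz)\rho(z)^2dz$, which is at least $h\cos(1)\int\rho^2$. Set
$$
k_\lambda(s,t)=\mu_\lambda^{-1}\int\chi_0(y)e^{\mathrm i\lambda y}F_{1,y}(s)F_{2,y}(t)\,dy.
$$
This kernel belongs to every $\mathcal K^m$.

We have $\|\omega_h^{(q)}\|_{L^1}=O(h^{1/2-q})$. Since $B$ is bounded on compact sets, integration by parts gives $|\xi|=O(h^{-1/2})$ for each path. Thus $|F_{j,y}^{(q)}|=O(h^{-r-1-q})$, and
$$
\|k_\lambda\|_m\le K_g\,h^{-(2r+m+3)}, \tag{6}
$$
where $K_g$ is finite and does not depend on $h$ or $\lambda$.

Substituting $y=x+d$ and using (5) gives $Tk_\lambda(x)=e^{\mathrm i\lambda x}\Sigma_\lambda(x)/\mu_\lambda$, where
$$
\Sigma_\lambda(x)=\iiint\chi_0(x+d)e^{\mathrm i\lambda d}\prod_{j=1}^2\{\chi_j(u_j+x)\xi(u_j)\xi(u_j-d)\}\,du_1du_2\,dd. \tag{7}
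$$
In (7), $x$ appears only in fixed smooth functions.

### A.2 Bounding the error

**Lemma 1.** *For $x\in[-1,L+1]$, $E\Sigma_\lambda(x)=\mu_\lambda$. For every $q\ge0$,*
$$
E\big|\partial_x^q\{\Sigma_\lambda(x)-\mu_\lambda\}\big|^2\le K_qh^3,
$$
*where $K_q$ does not depend on $x$, $h$ or $\lambda$.*

*Proof.* Isserlis' formula expresses the mean of a product of centered, jointly Gaussian variables as a sum, over all pairings, of products of covariances. Apply it to the four points $u_1,u_1-d,u_2,u_2-d$.

The weights in (7) vanish unless $|u_1-u_2|>h$. So the pairing that joins $u_1$ to $u_2$ contributes zero. The pairing that joins $u_1$ to $u_2-d$ requires both $|u_1-u_2+d|\le h$ and $|u_1-u_2-d|\le h$. These imply $|u_1-u_2|\le h$, so it also contributes zero. The remaining pairing gives $\int e^{\mathrm i\lambda d}\rho(d/h)^2dd=\mu_\lambda$.

Each $x$-derivative of (7) integrates the same product against a weight whose size and support are bounded uniformly in $x$, $h$ and $\lambda$. Its variance is an integral over $(u_1,u_2,d,u_1',u_2',d')\in\mathbb R^6$. The integrand is a sum over those pairings of the eight points that join at least one unprimed point to a primed point. Each term is bounded, and it vanishes unless all four paired differences are at most $h$ in absolute value.

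It suffices to show that these four differences, as linear forms on $\mathbb R^6$, have rank at least three. Each term is then supported on a set of volume $O(h^3)$.

The eight points determine the six variables. When all four differences vanish, the points are determined by four numbers, one for each pair. The unprimed points also satisfy
$$
u_1-(u_1-d)-u_2+(u_2-d)=0.
$$
The number belonging to a mixed pair occurs exactly once in this equation, so the constraint is nontrivial. The common kernel of the four forms thus has dimension at most three, and their rank is at least three. ∎

### A.3 Making the imputations exact

Put $p=4r+2m+6$ and $\Gamma=\{2\pi/(L+2)\}\mathbb Z$. Let $\mathcal W$ be the Banach space of periodic functions $\psi=\sum_{\lambda\in\Gamma}\psi_\lambda e^{\mathrm i\lambda x}$ with
$$
\|\psi\|_{\mathcal W}=\sum_\lambda(1+|\lambda|)^p|\psi_\lambda|<\infty.
$$
The Cauchy–Schwarz inequality gives $\|\psi\|_{\mathcal W}\le K\|\psi\|_{H^{p+1}}$. Also, $\|e^{\mathrm i\lambda x}\psi\|_{\mathcal W}\le(1+|\lambda|)^p\|\psi\|_{\mathcal W}$.

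For a large integer $N$, construct each $k_\lambda$, $\lambda\in\Gamma$, with $h=(N+|\lambda|)^{-2}$. Choose $\chi_3\in C_c^\infty(-1,L+1)$ equal to one on $[0,L]$. Extend $R_\lambda=\chi_3(\Sigma_\lambda/\mu_\lambda-1)$ periodically. By Lemma 1,
$$
E\sum_\lambda\|R_\lambda\|_{\mathcal W}^2\le K\sum_\lambda(N+|\lambda|)^{-2}\le K/N.
$$
Hence $\sup_\lambda\|R_\lambda\|_{\mathcal W}\le1/2$ with probability at least $1-4K/N$. Almost surely this bound holds for some $N$, which we now fix.

The linear map $\mathcal R$ that sends $e^{\mathrm i\lambda x}$ to $e^{\mathrm i\lambda x}R_\lambda(x)$ has norm at most $1/2$ on $\mathcal W$. So $I+\mathcal R$ has an inverse of norm at most two.

Given $\psi\in C^{p+1}[0,L]$, extend it periodically so that $\|\psi\|_{\mathcal W}\le K\|\psi\|_{C^{p+1}[0,L]}$. Let $z_\lambda$ be the Fourier coefficients of $z=(I+\mathcal R)^{-1}\psi$, and set $k=\sum_\lambda z_\lambda k_\lambda$. By (6),
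$$
\|k\|_m\le K_g\sum_\lambda|z_\lambda|(N+|\lambda|)^p\le2K_gN^p\|\psi\|_{\mathcal W}.
$$
On $[0,L]$ we have $Tk=\sum_\lambda z_\lambda e^{\mathrm i\lambda x}(1+R_\lambda)=(I+\mathcal R)z=\psi$. This proves the required property with $\nu(m)=p+1$. Intersecting the probability-one events over $m$ and the two pairs of windows completes the proof. ∎

## B Consistency

In Appendices B and C, $P$ denotes expectation over a new subject, with any estimated kernels held fixed. By (C1) and (2),
$$
PA_\lambda(k,w)=\int_0^L(TD_\lambda k)(Tv)f+\gamma\int_0^Lae^{-\mathrm i\lambda x}(Tk)f,\qquad
P\{Q(k)V\}=\int_0^L(Tk)\eta f. \tag{8}
$$
Write $\theta_\lambda=E(e^{\mathrm i\lambda X}V)$.

### B.1 Proof of Proposition 1

Imputability provides a kernel with $Tk=e^{\mathrm i\lambda x}$. Every such kernel solves (4), by (3) and (8).

Conversely, let $k\in\mathcal K^m$ solve (4), and put $y=TD_\lambda k\in C^{m-1}$. Choose $v\in\mathcal K_*^3$ with $Tv=\bar y$. The first equation in (4) gives $\int|y|^2f=0$. By (3), $Tk$ is a constant multiple of $e^{\mathrm i\lambda x}$, and the second equation makes the constant one. Finally, $\theta_\lambda=P\{Q(k)V\}$ for any solution, and (4) involves only observed data. ∎

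### B.2 Two bounds for the penalized equations

**Lemma 2.** *Let $A$ and $A_n$ be bounded linear maps between Hilbert spaces. Suppose $Ax=y$ is solvable, with minimum-norm solution $x^\dagger$, and $\|A_n-A\|+\|y_n-y\|\le e_n$. Let $x_n$ minimize $\|A_nx-y_n\|^2+\kappa_n\|x\|^2$, and put $B_n=\|x^\dagger\|+\kappa_n^{-1/2}e_n(1+\|x^\dagger\|)$. Then*
$$
\|x_n\|\le B_n,\qquad \|Ax_n-y\|\le\kappa_n^{1/2}B_n+e_n(1+B_n).
$$
*If $e_n=o(\kappa_n^{1/2})$, then $x_n\to x^\dagger$.*

*Proof.* The objective at $x^\dagger$ is at most $\kappa_nB_n^2$. This and the triangle inequality give both bounds. If $e_n=o(\kappa_n^{1/2})$, then $\limsup\|x_n\|\le\|x^\dagger\|$ and $Ax_n\to y$. Every weak limit point is therefore a solution of minimum norm, and so equals $x^\dagger$. Weak convergence and the bound on the norms imply convergence in norm. ∎

We next bound the sampling error. By (C1), the variable
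$$
G=(1+|Y_1Y_2|)(1+|Y_3Y_4|+|V|)
$$
has finite second moment. Point evaluation is bounded on $H^2(\mathbb R^2)$. In the norms $\|\cdot\|_3$, the form $A_\lambda$ is thus a sum of two rank-one forms, with Hilbert–Schmidt norm at most $K(1+|\lambda|)G$. Likewise, $k\mapsto Q(k)V$ has norm at most $KG$. Define
$$
\zeta_n^2=\sum_{\lambda\in\Lambda}\frac{\|(\mathbb P_n-P)A_\lambda\|_{\rm HS}^2}{(1+|\lambda|)^4}+\|(\mathbb P_n-P)Q(\cdot)V\|^2+|(\mathbb P_n-P)a(X)|^2.
$$
The variance formula for means in a Hilbert space gives $E\zeta_n^2\le K/n$. Therefore $\mathcal E_n=\{\zeta_n^2\le\kappa_n\}$ has probability at least $1-K/\log n$.

Below, $\lesssim$ denotes an inequality on $\mathcal E_n$ up to a factor $K(1+|\lambda|)^K$, where $K$ is nonrandom and independent of $n$ and $\lambda$.

### B.3 Proof of Theorem 2

Let $k_\lambda^\dagger$ be the minimum-norm solution of (4) in $\mathcal K^m$. Imputability gives $\|k_\lambda^\dagger\|_m\lesssim1$. Put
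$$
y_\lambda=TD_\lambda\hat k_\lambda,\qquad u_\lambda=e^{-\mathrm i\lambda x}T\hat k_\lambda-1.
$$
Lemma 2 and (8) give
$$
\|\hat k_\lambda\|_m\lesssim1,\qquad
\Big|\int y_\lambda(Tv)f\Big|\lesssim\kappa_n^{1/2}\|v\|_3,\qquad
\Big|\int au_\lambda f\Big|\lesssim\kappa_n^{1/2}. \tag{9}
$$
By (3), $\|y_\lambda\|_{C^{m-1}}\lesssim1$. Choose $v$ with $Tv=\bar y_\lambda$ and $\|v\|_3\le K\|y_\lambda\|_{C^{\nu_0}}$. Since $f$ is bounded below,
$$
\|y_\lambda\|_{L^2}^2\lesssim\kappa_n^{1/2}\|y_\lambda\|_{C^{\nu_0}}.
$$
Set $\delta=(\nu_0+1)/(m-1)$. Sobolev embedding and interpolation on $[0,L]$ give
$$
\|y_\lambda\|_{C^{\nu_0}}\le K\|y_\lambda\|_{H^{\nu_0+1}}\le K\|y_\lambda\|_{L^2}^{1-\delta}\|y_\lambda\|_{H^{m-1}}^{\delta}.
$$
Thus $\|y_\lambda\|_{L^2}^{1+\delta}\lesssim\kappa_n^{1/2}$, and $1/(2+2\delta)=\alpha_m$. Since $u_\lambda'=e^{-\mathrm i\lambda x}y_\lambda$ and $\int af>0$, the last bound in (9) also controls $u_\lambda$:
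$$
\|y_\lambda\|_{L^2}+\|u_\lambda\|_\infty\lesssim\kappa_n^{\alpha_m}. \tag{10}
$$
It follows that
$$
|\mathbb P_n\{Q(\hat k_\lambda)V\}-\theta_\lambda|\le\zeta_n\|\hat k_\lambda\|_3+E|V|\,\|u_\lambda\|_\infty\lesssim\kappa_n^{\alpha_m}.
$$
Multiply by $|c_\lambda|$ and sum. For an integer $\nu\ge K+2$, the sum $\sum_\lambda|c_\lambda|(1+|\lambda|)^K$ is bounded by a constant times $\|\phi\|_{C^\nu}$. All constants used have only the stated dependence. ∎

### B.4 Proof of Corollary 1

Smooth the indicator of $\{X\le x\}$ at scale $h$, and take $V=1$. By Theorem 2, the error is $O(h)+O_p(h^{-\nu}\kappa_n^{\alpha_m})$, uniformly in $x$. Choose $h$ to be a small positive power of $1/n$.

For the curve, fix $s,s'\in I_3$ and $x\in[0,L]$. Let $\psi$ be the difference of two smooth probability densities of width $h$, centered at $s$ and $s'$. Put $V=\psi(S_3)Y_3/\pi_3(S_3)$. Let $\phi\ge0$ be a bump of height one and width $h$ centered at $x$.

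If $g$ has Hölder exponent $\beta$, then
$$
\theta(\phi,V)/\theta(\phi,1)=g(s-x)-g(s'-x)+O(h^\beta),
$$
and the denominator is at least a constant times $h$. Apply Theorem 2 to the variables $1$ and $hV$, whose moments are bounded uniformly in $h$. When $h$ is a sufficiently small positive power of $1/n$, the estimated ratio has additional error $O_p(h^{-\nu-2}\kappa_n^{\alpha_m})$. The total error is then polynomially small. The intervals $I_3-x$ overlap, so $g(t)-g(t')$ is a finite sum of such increments. ∎

## C Proof of Theorem 3

### C.1 Solving the transposed equation

We seek $w$ such that
$$
PA_\lambda(k,w)=P\{Q(k)V\}\quad\text{for all }k\in\mathcal K^3. \tag{11}
$$
Set $\gamma=\theta_\lambda/Ea(X)$ and
$$
H(x)=\int_x^L\{e^{\mathrm i\lambda t}\eta(t)-\gamma a(t)\}f(t)\,dt,
$$
so that $H(0)=H(L)=0$. By (C2) and (C4), $e^{-\mathrm i\lambda x}H/f$ is smooth, and each of its derivatives is bounded by a polynomial in $|\lambda|$. Imputability gives $v\in\mathcal K_*^m$ with $Tv=e^{-\mathrm i\lambda x}H/f$ and $\|v\|_m\lesssim1$. By (3) and integration by parts,
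$$
\int(TD_\lambda k)(Tv)f=\int(e^{-\mathrm i\lambda x}Tk)'H=\int(Tk)\eta f-\gamma\int ae^{-\mathrm i\lambda x}(Tk)f.
$$
By (8), this is (11). Its minimum-norm solution $w_\lambda^\dagger=(v_\lambda^\dagger,\gamma_\lambda^\dagger)$ therefore satisfies $\|w_\lambda^\dagger\|_m\lesssim1$.

Put $z_\lambda=T(\hat v_\lambda-v_\lambda^\dagger)$ and $t_\lambda=\hat\gamma_\lambda-\gamma_\lambda^\dagger$. Lemma 2 gives $\|\hat w_\lambda\|_m\lesssim1$, so $\|z_\lambda\|_{C^{\nu_0}}\lesssim1$. Together with imputability, it also gives, for every $\psi\in C^{\nu_0}$,
$$
\Big|\int(\psi'-\mathrm i\lambda\psi)z_\lambda f+t_\lambda\int ae^{-\mathrm i\lambda x}\psi f\Big|\lesssim\kappa_n^{1/2}\|\psi\|_{C^{\nu_0}}.
$$
First take $\psi=e^{\mathrm i\lambda x}$. Then take $\psi(x)=e^{\mathrm i\lambda x}\int_0^xe^{-\mathrm i\lambda t}\bar z_\lambda(t)\,dt$. These choices yield, in turn,
$$
|t_\lambda|\lesssim\kappa_n^{1/2},\qquad \|z_\lambda\|_{L^2}\lesssim\kappa_n^{1/4}. \tag{12}
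$$

### C.2 Expanding the estimator

Write $\hat\Psi_\lambda=\Psi_\lambda(\hat k_\lambda,\hat w_\lambda)$ and $\Psi_\lambda^\dagger=\Psi_\lambda(k_\lambda^\dagger,w_\lambda^\dagger)$. Equations (4) and (11) give $P\Psi_\lambda^\dagger=\theta_\lambda$. By bilinearity, they also give
$$
P\hat\Psi_\lambda-\theta_\lambda=-PA_\lambda(\hat k_\lambda-k_\lambda^\dagger,\hat w_\lambda-w_\lambda^\dagger)=-\int y_\lambda z_\lambda f-t_\lambda\int au_\lambda f.
$$
By (10), (12) and $\alpha_m\ge1/3$, the absolute value of this expression is $\lesssim\kappa_n^{7/12}$.

Let $d_{n,\lambda}=\|\hat k_\lambda-k_\lambda^\dagger\|_m+\|\hat w_\lambda-w_\lambda^\dagger\|_m$. Then $d_{n,\lambda}\lesssim1$. Since $\zeta_n/\kappa_n^{1/2}\to0$ in probability, Lemma 2, applied along almost surely convergent subsequences, gives $d_{n,\lambda}\to0$ in probability for each $\lambda$. Dominated convergence then implies, for every $K$,
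$$
E\Big\{I(\mathcal E_n)\sum_\lambda|c_\lambda|(1+|\lambda|)^Kd_{n,\lambda}\Big\}\to0. \tag{13}
$$
Bilinearity and the norm bounds in B.2 give
$$
|(\mathbb P_n-P)(\hat\Psi_\lambda-\Psi_\lambda^\dagger)|\lesssim\zeta_nd_{n,\lambda},\qquad
|\hat\Psi_\lambda-\Psi_\lambda^\dagger|\lesssim Gd_{n,\lambda}. \tag{14}
$$

Define $\Psi=\operatorname{Re}\sum_\lambda c_\lambda\Psi_\lambda^\dagger$. It satisfies $|\Psi|\le KG$ and has mean $\theta(\phi,V)$. Summing the preceding bounds,
$$
\hat\theta-\mathbb P_n\Psi=(\mathbb P_n-P)(\hat\Psi-\Psi)+P(\hat\Psi-\Psi)=\zeta_n\,o_p(1)+O_p(\kappa_n^{7/12})=o_p(n^{-1/2}).
$$
The central limit theorem gives asymptotic normality. Finally, (13) and (14) give $\mathbb P_n(\hat\Psi-\Psi)^2=o_p(1)$, so the sample variance is consistent. ∎

## D Proof of Theorem 4

For $x\in[\tau,L]$, let $p_x$ be the density of the visit data given $X=x$. The dominating measure is the law of the visit times multiplied by Lebesgue measure on $\mathbb R^M$.

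**Lemma 3.** *Suppose there are bounded measurable real functions $\alpha_1,\dots,\alpha_N$ and integrable functions $q_1,\dots,q_N$ such that*
$$
\sup_{\tau\le x\le L}\Big\|p_x-\sum_{l=1}^N\alpha_l(x)q_l\Big\|_{L^1}\le1/n.
$$
*Then $cN^{-2\nu-1}$ is a lower bound, where $c>0$ does not depend on $n$ or $N$.*

*Proof.* Place $N+2$ disjoint smooth bumps $\beta_j$ in $(\tau,L)$, each of height one and width proportional to $1/N$. By linear algebra, there is a combination $\beta=\sum_jt_j\beta_j$ that is orthogonal to $1,\alpha_1,\dots,\alpha_N$ and has $\max_j|t_j|=|t_{j_0}|=1$.

For a small constant $c_0$, both $f_\pm=1/L\pm c_0N^{-\nu}\beta$ belong to $\mathcal D_\nu$. The function $\phi=c_0N^{-\nu}\beta_{j_0}$ satisfies $\|\phi\|_{C^\nu}\le1$. Its means under $f_+$ and $f_-$ differ by at least $2cN^{-2\nu-1}$.

The two densities differ only where $(W,\Delta)=(\tau,0)$. By orthogonality, the total variation distance between the laws of one subject is
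$$
\frac12\Big\|\int p_x\{f_+(x)-f_-(x)\}\,dx\Big\|_{L^1}\le\frac1{2n}\int|f_+-f_-|\le\frac1{2n}.
$$
For $n$ subjects it is at most $1/2$. Every test of $f_+$ against $f_-$ thus errs with probability at least $1/4$ under one of them. Apply this to the test that selects the value of $\theta(\phi,1)$ nearer to $\tilde\theta$. ∎

For (A), let $\mu(x)=\{g(s_j-x)\}_{j\le M}$, whose norm is bounded by some $R$. Expanding in Hermite polynomials $H_{\mathbf l}$ gives
$$
p_x(y)=(2\pi)^{-M/2}e^{-|y|^2/2}\sum_{\mathbf l\in\mathbb N_0^M}\frac{\mu(x)^{\mathbf l}H_{\mathbf l}(y)}{\mathbf l!}.
$$
By orthogonality and the Cauchy–Schwarz inequality, the sum of the terms of total degree above $J$ has $L^1$ norm at most $(\sum_{j>J}R^{2j}/j!)^{1/2}$. With $J=\lceil\log n\rceil$, this is at most $1/n$ for large $n$. Lemma 3 applies with $N\le(J+1)^M$.

For (B), each $\partial_x^qp_x$ equals $p_x$ times a polynomial in the normal errors with bounded coefficients. Hence $\sup_x\|\partial_x^qp_x\|_{L^1}<\infty$ for every $q$. Divide $[\tau,L]$ into $J$ equal intervals, and use a Taylor polynomial in $x$ of degree $q-1$ on each. The $L^1$ error is $O(J^{-q})$, so Lemma 3 applies with $N=qJ=O(n^{1/q})$. Taking $q>(2\nu+1)/\varepsilon$ completes the proof. ∎
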